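# Resample-move in place: A variance formula and a sharp comparison with the best chain length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2015) gave a variance formula for generalized resample-move, which shows a tradeoff between the number of resampled observations and the length of the chain run from each. We extend the formula for fixed chain length to algorithms that write a moved observation back into the resampling reservoir. One such algorithm, in-place resample-move, has no chain length to choose. For two distributions, an independent initial sample, a reversible kernel and a bounded integrand, its leading variance is at most $\kappa=1.139\ldots$ times Tan's formula, minimized over all chain lengths and all fixed weightings along the chains. The constant is sharp, and no mixing condition is needed. If the kernel also satisfies a Poincaré inequality within each of finitely many regions, then with $n$ initial observations and $n$ moves the mean squared error is $O(1/n)$, even for importance weights of infinite variance. In one such example, the error of generalized resample-move is at least of order $1/\log^2 n$ for every chain length. For bounded density ratios, we also obtain a variance formula for any fixed number of distributions.

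**Key words and phrases.** Asymptotic variance; Importance resampling; Markov chain Monte Carlo; Resample-move; Sequential Monte Carlo; Time change.

## 1 Introduction

Importance resampling followed by Markov moves is a standard way of turning a sample for a distribution $P_1$ into a sample for another distribution $P_2$. Resample-move (Gilks & Berzuini 2001) makes one move per draw. Sequential Monte Carlo (SMC) samplers (Del Moral et al. 2006) often make several moves and keep the last. Generalized resample-move (Tan 2015) and waste-free SMC (Dau & Chopin 2022) keep all of them. In each case, a budget of $n_2$ moves is divided into $k$ chains of length $\ell$.

Proposition 1 of Tan (2015) describes the effect of this division. Let $r=dP_2/dP_1$, let $\Psi$ be a kernel leaving $P_2$ invariant, and let $g$ have mean zero under $P_2$. For an initial sample of size $n_1$, and with either $\ell$ or $k$ bounded, the average $\bar g$ of $g$ over the new sample satisfies
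$$
\operatorname{var}(\bar g)=\frac1{n_1}v_1\Big(\frac r\ell\sum_{j=1}^{\ell}\Psi^jg\Big)+\frac1k\operatorname{var}\Big\{\frac1\ell\sum_{j=1}^{\ell}g(y_j)\Big\}+o\Big(\frac1{n_1}+\frac1{n_2}\Big). \tag{1}
$$
Here $v_1$ is the asymptotic variance of averages over the initial sample, and $(y_j)$ is a stationary chain. Regularity conditions are left unspecified. Increasing $\ell$ typically reduces the first term and inflates the second. The best value depends on $r$, $\Psi$ and $g$, and Tan lists the adaptive choice of resampling rates as an open problem.

For $\ell=1$, a central limit theorem is given by Chopin (2004). Dau & Chopin (2022) proved central limit theorems for fixed $\ell$, and for $\ell\to\infty$ under bounded weights and uniform ergodicity. For one explicit model, they also showed that long chains lose at most a factor of 4 against standard SMC with any number of moves, in the limit of many distributions. Le Fay et al. (2026) obtained finite-sample bounds for waste-free SMC under a spectral gap and a bound on the variance of the weights. We know of no earlier rule shown to be nearly as good as the best $\ell$ in (1) for all reversible kernels and bounded integrands.

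In this article, we obtain such a rule by letting the reservoir change: each selected observation is moved once and then replaced by the result. Theorem 1 is a variance formula for a class of algorithms containing both this rule and generalized resample-move. Theorem 2, the main result, shows that for an independent initial sample and a reversible kernel, the leading variance of the new rule exceeds the minimum of (1) over $\ell$ by less than 14%. It also identifies the exact worst case. Theorem 3 and Section 3.1 show that, under local mixing, the new rule can have a better rate of convergence than every choice of $\ell$. Theorem 4 treats more than two distributions with bounded density ratios. The integrand is bounded throughout.

## 2 Resample-move with a changing reservoir

### 2.1 A general framework

Let $P_2$ have a finite density $r$ with respect to $P_1$, known up to a constant factor, and let $\Psi$ leave $P_2$ invariant. Write $E_j$ and $V_j$ for the mean and variance under $P_j$. Fix a bounded function $g$. Adding a constant to $g$ shifts every estimate below by that constant, so we assume $E_2(g)=0$ in the analysis. Moments of functions of $(y_0,y_1,\ldots)$ always refer to the chain with kernel $\Psi$ and $y_0\sim P_2$.

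Choose an integer $\ell\ge1$, real coefficients $a=(a_0,\ldots,a_\ell)$ summing to 1, and an index $d\in\{0,\ldots,\ell\}$.

**Resample-move with return:**

1. Take a sample $S_1=\{x_1,\ldots,x_{n_1}\}$ for $P_1$ as the reservoir.
2. Repeat $k$ times:
   - (2a) Select one member $y_0$ of the current reservoir, with probability proportional to $r$.
   - (2b) Generate $y_1,\ldots,y_\ell$ from $y_0$ using $\Psi$, and record $\xi=\sum_{j=0}^\ell a_jg(y_j)$.
   - (2c) Overwrite the selected member by $y_d$.
3. Report the average $\bar g$ of the $k$ records.

If all weights are zero, we set $\bar g=g(x_1)$. The number of Markov moves is $n_2=k\ell$. The mean of a record given $y_0$ is $h(y_0)$, where $h=\sum_ja_j\Psi^jg$. We write $\xi_a$ and $h_a$ when different coefficients are compared.

For $d=0$ the reservoir is fixed. Then $a=(0,1/\ell,\ldots,1/\ell)$ gives generalized resample-move, equal coefficients give one step of waste-free SMC, and $a=(0,\ldots,0,1)$ gives one step of standard SMC with $\ell$ moves. Other coefficients describe burn-in and thinning.

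We call the case
$$
\ell=d=1,\qquad \xi=\tfrac12\{g(y_0)+g(y_1)\}
$$
**in-place resample-move**. Each member of the reservoir then follows its own chain, and is advanced often when its current weight is large.

### 2.2 Variance formula

We use a stronger, quantitative form of Tan's notion of an asymptotically regular sample. Write $\bar\varphi=n_1^{-1}\sum_i\varphi(x_i)$.

**Definition 1.** A sequence of samples $S_1$, with $n_1\to\infty$, is *regular* if the following hold for some constant $C$ and all measurable $\varphi$ for which the right sides are finite.

- (a) $E(\overline{|\varphi|})\le CE_1|\varphi|$ and $|E(\bar\varphi)-E_1\varphi|\le C\|\varphi\|_\infty/n_1$.
- (b) $E(\bar\varphi-E_1\varphi)^2\le CV_1(\varphi)/n_1$ and $E(\bar\varphi-E_1\varphi)^4\le C\|\varphi\|_\infty^4/n_1^2$.
- (c) For every $\varphi\in L^2(P_1)$, $n_1\operatorname{var}(\bar\varphi)$ has a limit $v_1(\varphi)$.

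An independent sample from $P_1$ is regular, with $v_1=V_1$.

The variance formula involves one member of the reservoir, followed in continuous time. Let $X(t)$ be the process that waits at $x$ for an exponential time of rate $r(x)$, performs step (2b) with $y_0=x$, and jumps to $y_d$. Call each such occurrence an *event*, even if the state does not change. Let $A(t)$ be the sum of the records up to time $t$. Although the moves preserve $P_2$, the process $X$ preserves $P_1$ (Lemma 1 in the Appendix). With $X(0)\sim P_1$, define
$$
\theta=\frac k{n_1},\qquad H_\theta(x)=E\Big\{\frac{A(\theta)}\theta\,\Big|\,X(0)=x\Big\},\qquad W=\frac1{n_1}\operatorname{var}\Big\{\frac{A(\theta)}\theta\Big\}.
$$
In particular,
$$
V_1(H_\theta)\le n_1W. \tag{2}
$$

To allow heavy-tailed weights, write $D\eta(y)=\int\eta(y,y')\Psi(y,dy')$. Call $(f,\eta)$ a *decomposition* of $h$ if $h=f+D\eta$ holds $P_2$-almost everywhere, with
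$$
\eta(y,y')=-\eta(y',y),\qquad E\{\eta^2(y_0,y_1)\}<\infty,\qquad E_1(r^2f^2)<\infty .
$$

**Theorem 1.** *Fix $(\ell,a,d)$ and a bounded $g$. Assume one of the following.*

- *(C1) $S_1$ is regular and $E_1(r^2h^2)<\infty$.*
- *(C2) The algorithm is in-place resample-move, $S_1$ is an independent sample from $P_1$, $\Psi$ is reversible, and $h$ has a decomposition.*

*Let $\epsilon=1/n_1+1/k$. As $n_1\to\infty$ and $k\to\infty$, at any relative rate, $E(\bar g)=E_2(g)+o(\epsilon^{1/2})$ and*
$$
\operatorname{var}(\bar g)=W+\frac1{n_1}\{v_1(H_\theta)-V_1(H_\theta)\}+o(\epsilon). \tag{3}
$$
*If $r$ is also bounded, then $E(\bar g)=E_2(g)+O(\epsilon)$.*

For $d=0$, the process never moves, and $A(\theta)$ is compound Poisson given $X(0)$. Hence $H_\theta=rh$ and $W=V_1(rh)/n_1+\operatorname{var}(\xi)/k$, so that (3) becomes
$$
\operatorname{var}(\bar g)=\frac1{n_1}v_1(rh)+\frac1k\operatorname{var}(\xi)+o(\epsilon).
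$$
This contains (1) for fixed $\ell$. Theorem 1 does not treat the case of bounded $k$, but the comparison in the next section covers the leading terms of (1) for every $\ell$.

### 2.3 In-place resample-move

For an independent initial sample and a budget of $n_2$ moves, the leading variance with a fixed reservoir is
$$
\mathcal V(\ell,a)=\frac1{n_1}V_1(rh_a)+\frac\ell{n_2}\operatorname{var}(\xi_a).
$$
Define $\Delta(w)=E\{w(y_1)-\Psi w(y_0)\}^2$ and
$$
\phi(z)=2\int_0^1(1-t)e^{-zt}dt=\frac{2(z-1+e^{-z})}{z^2},\qquad \kappa=\max_{z\ge0}\Big(1+\frac z2\Big)\phi(z).
$$
We show in the Appendix that $1.139<\kappa<1.14$. In this section, $W$ refers to in-place resample-move with $k=n_2$.

**Theorem 2.** *Let $S_1$ be an independent sample from $P_1$, let $\Psi$ be reversible, and let $g$ be bounded.*

*(i) Suppose that $\mathcal V(\ell,a)<\infty$ for at least one $(\ell,a)$. Then in-place resample-move satisfies*
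$$
E\{\bar g-E_2(g)\}^2=W+o\Big(\frac1{n_1}+\frac1{n_2}\Big) \tag{4}
$$
*as $n_1,n_2\to\infty$, and for all $n_1$ and $n_2$,*
$$
W\le\kappa\,\inf_{\ell\ge1}\,\inf_a\,\mathcal V(\ell,a). \tag{5}
$$

*(ii) If $g=w-\Psi w$ for some $w\in L^2(P_2)$, then (4) holds and $W\le\Delta(w)/n_2$.*

*(iii) The constant in (5) cannot be reduced, even on a four-point space with the infimum restricted to generalized resample-move.*

The infimum in (5) may be taken separately for each $g$, whereas a single run of the in-place algorithm serves all $g$. In part (ii), $\Delta(w)$ is the asymptotic variance of a stationary chain. Thus nothing is lost, to leading order, against ordinary MCMC started at equilibrium.

The constant has a simple origin. For reversible $\Psi$, the process $X$ has transition operators $e^{-tL}$, where $L$ is nonnegative and self-adjoint on $L^2(P_1)$. On a finite space, $L=r(I-\Psi)$. If $rh\in L^2(P_1)$, we show in Lemma 4 that
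$$
W=\frac1{n_2}E(\xi^2)+\frac1{n_1}\langle rh,\phi(\theta L)(rh)\rangle, \tag{6}
$$
with the inner product of $L^2(P_1)$. Replacing $\phi(z)$ by $(1+z/2)^{-1}$ gives a lower bound on every $\mathcal V(\ell,a)$, and $\kappa$ is the largest ratio between these two functions.

There is no reverse inequality to (5). A large gain is possible when the kernel mixes only within modes, the situation in which Tan's analysis favored generalized resample-move. Let $B_1,\ldots,B_J$ be a partition with $P_2(B_j)>0$, and let $\Pi$ be conditional expectation under $P_2$ given this partition. We express local mixing by the inequality
$$
\gamma\,E_2(u-\Pi u)^2\le\tfrac12E\{u(y_0)-u(y_1)\}^2\qquad\text{for all }u\in L^2(P_2), \tag{7}
$$
where $0<\gamma\le1$. The kernel need never move between regions.

**Theorem 3.** *Let $S_1$ be an independent sample from $P_1$, let $\Psi$ be reversible and satisfy (7), and let $g$ be bounded. Then, with no further condition on $r$, in-place resample-move satisfies (4), and*
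$$
W\le\frac{5V_2(g)}{\gamma\,\omega\,n_2},\qquad\text{where }\ \omega=\min_jE_2\Big\{\min\Big(1,\frac{n_1}{n_2r}\Big)\,\Big|\,B_j\Big\}>0 .
$$

For $n_1=n_2$, we have $\omega=\min_j\int_{B_j}\min(dP_1,dP_2)/P_2(B_j)$. The bound therefore depends on the overlap of the two distributions within each region, and not on the second moment of the weights.

### 2.4 More than two distributions

Let $P_1,\ldots,P_m$ have ratios $r_j=dP_j/dP_{j-1}$ and invariant kernels $\Psi_j$ for $j\ge2$. Fix a positive integer $\theta$ and let $n=\theta n_0$.

**Sequential in-place resample-move:**

1. Take a sample $S_1$ of size $n$ for $P_1$.
2. For $j=2,\ldots,m$:
   - (2a) Form a reservoir by $n_0$ uniform draws with replacement from $S_{j-1}$.
   - (2b) Make $n$ in-place moves using $r_j$ and $\Psi_j$.
   - (2c) Let $S_j$ consist of the $2n$ starting points and end points of these moves, counted with multiplicity.

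If all weights vanish, let $S_j$ consist of copies of the first member of the reservoir. Write $W_j(\varphi)$ and $H_j\varphi$ for the quantities $W$ and $H_\theta$ at step $j$, with integrand $\varphi$ and $(n_1,k)=(n_0,n)$. Put $g_m=g-E_m(g)$ and $g_{j-1}=H_jg_j$, and let $\bar g$ be the average of $g$ over $S_m$.

**Theorem 4.** *Let $S_1$ be regular, and let $g,r_2,\ldots,r_m$ be bounded. As $n\to\infty$ with $m$ and $\theta$ fixed, $E(\bar g)=E_m(g)+O(1/n)$ and*
$$
\operatorname{var}(\bar g)=\frac1nv_1(g_1)+\sum_{j=2}^mW_j(g_j)+o\Big(\frac1n\Big). \tag{8}
$$
*Suppose further that the kernels are reversible and that, for some $1\le\tau<\theta$,*

- *$v_1\le\tau V_1$, and*
- *for $2\le j<m$, the spectrum of $\Psi_j$ on mean-zero functions lies in $[-1,(\tau-1)/(\tau+1)]$.*

*Then the leading terms of (8) sum to at most $\{\theta/(\theta-\tau)\}W_m(g_m)$.*

The factor $\theta/(\theta-\tau)$ depends neither on $m$ nor on the sizes of the ratios. The last kernel need not mix, and $W_m(g_m)$ satisfies (5) with $(n_1,n_2)=(n_0,n)$.

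### 2.5 Comparisons

**Remark 1.** The sharp constant concerns an independent initial sample. Suppose instead that (C1) holds for the in-place algorithm, $\Psi$ is reversible, and $V_1\le v_1\le\tau V_1$. By (2), the leading terms of (3) sum to at most $\tau W$. Since $W$ does not depend on the law of $S_1$, (5) shows that this is at most $\tau\kappa$ times the leading terms of (1), for every $\ell$.

**Remark 2.** As in Tan (2015), cost is measured in Markov moves. The in-place algorithm also evaluates one weight per move, and a binary tree of partial sums performs each selection and update in $O(\log n_1)$ operations. No normalizing constant is needed. The selections are sequential, whereas chains from a fixed reservoir can be run in parallel directly.

**Remark 3.** Passing observations back to an easier distribution is the idea behind parallel tempering (Geyer 1991). Sequential exchange Monte Carlo (Nabika et al. 2025) makes such exchanges with a stored sample. Selection from a pool containing the current state is used in iterated importance resampling (Andrieu et al. 2010), and is combined with local moves by Samsonov et al. (2022). There, the rest of the pool is redrawn at each iteration.

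**Remark 4.** Several of our tools are known. The process $X$ is a time-changed jump process of the kind studied by Bertazzi & Vasdekis (2025) and Zhou (2025). In those papers the target is the invariant law of the process, whereas here it is the invariant law of the embedded chain. The resolvent argument is in the spirit of Kipnis & Varadhan (1986), and the forward-backward martingale identity is due to Lyons & Zheng (1988). The number $1/\kappa=0.877\ldots$ is the worst-case efficiency of the sample mean under positively correlated first-order autoregression (Chipman et al. 1968). Dependence on overlap rather than on moments of the weights is familiar from bridge sampling (Meng & Wong 1996).

## 3 Examples

In both examples, $x=(\sigma,\nu)$, where $\sigma=\pm1$ labels two modes. Under both $P_1$ and $P_2$, the sign $\sigma$ is uniform and independent of $\nu$. The kernel never changes $\sigma$, and $S_1$ is an independent sample.

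### 3.1 Heavy-tailed weights within two modes

Under $P_1$, let $\nu>0$ have mean 1, with $P_1(\nu>t)$ of exact order $1/(t\log^2t)$ as $t\to\infty$. Let $r(x)=\nu$, let $\Psi$ redraw $\nu$ from its law under $P_2$, and let $g(x)=\sigma$. Then (7) holds with $\gamma=1$. By Theorem 3, in-place resample-move with $n_2=n_1$ has mean squared error $O(1/n_1)$.

With a fixed reservoir, $E(\bar g\mid S_1)=\sum_i\nu_i\sigma_i/\sum_i\nu_i$ for all $k$, $\ell$ and $a$. Markov's inequality gives $\sum_{i\ge2}\nu_i\le2n_1$ with probability at least $1/2$. If in addition $\nu_1>n_1$, then $\nu_1/\sum_i\nu_i\ge1/3$. Therefore,
$$
\operatorname{var}(\bar g)\ge n_1E\Big\{\frac{\nu_1^2}{(\sum_i\nu_i)^2}\Big\}\ge\frac{n_1}{18}P_1(\nu>n_1).
$$
The right side has order $1/\log^2n_1$, however many Markov moves are made.

### 3.2 A four-point space

This example proves Theorem 2(iii). Let $z>0$ attain the maximum defining $\kappa$. Let $\nu\in\{0,1\}$, with $P_1(\nu=0)=p$ and $P_2(\nu=1)=\delta$. With probability $\delta$, the kernel redraws $\nu$ from its law under $P_2$, and otherwise it stays put. Take
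$$
g=\sigma+\tilde g,\qquad \tilde g=-\frac z2\,\sigma\,\frac{\nu-\delta}\delta,\qquad \frac{n_2}{n_1}=\theta=\frac{zp(1-p)}{\delta^2(1-\delta)} .
$$
Then $\Psi\sigma=\sigma$, $\Psi\tilde g=(1-\delta)\tilde g$, and $V_2(\tilde g)=z^2(1-\delta)/(4\delta)$. The ratio $r$ equals $(1-\delta)/p$ at $\nu=0$ and $\delta/(1-p)$ at $\nu=1$. We let $\delta\to0$ with $p$ fixed, so that $r\tilde g$ stays bounded.

For generalized resample-move with $\ell=\lceil\delta^{-3/2}\rceil$, we have $h_a=\sigma+\beta\tilde g$ with $0\le\beta\le1/(\ell\delta)\to0$. Also $\ell\operatorname{var}(\xi_a)\le\ell+2V_2(\tilde g)/\delta$ and $\ell/\theta\to0$. Hence
$$
\limsup_{\delta\to0}\,n_1\mathcal V(\ell,a)\le\frac1p+\frac z{2p(1-p)} .
$$

For the in-place algorithm, the eigenvalues of $\theta L$ are $0$ and $z$. Because $\phi$ is decreasing, (6) gives $n_1W\ge\phi(z)E_1(r^2h^2)$. At $\nu=0$, the function $rh$ tends to $\sigma(1+z/2)/p$. Therefore,
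$$
\liminf_{\delta\to0}\frac W{\mathcal V(\ell,a)}\ge\frac{\phi(z)(1+z/2)^2}{1+z/\{2(1-p)\}},
$$
which tends to $\kappa$ as $p\to0$. Both $n_1W$ and $n_1\mathcal V(\ell,a)$ are continuous in $\theta$, so $\theta$ may be replaced by a nearby rational number.

## 4 Summary

Formula (1) for fixed $\ell$ is the fixed-reservoir case of the more general formula (3). Writing each move back into the reservoir removes the choice of chain length. For an independent initial sample, a reversible kernel and a bounded integrand, this costs at most a factor $\kappa<1.14$ in leading variance, and it can improve the rate of convergence.

Several questions remain. Our remainder terms are not uniform over problems, and finite-sample bounds would be useful. The comparison uses reversibility. For $m>2$, Theorem 4 controls the error inherited from earlier steps, but it does not compare the algorithm with the best joint choice of chain lengths at all steps.

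## Appendix: Technical details

### A.1 The jump process

**Lemma 1.** *Let $X(0)\sim P_1$.*

*(i) Almost surely, every bounded time interval contains finitely many events, and $X$ is stationary.*

*(ii) For in-place resample-move with reversible $\Psi$, the law of the path on $[0,t]$, together with its event times, is invariant under time reversal.*

*Proof.* (i) If $X(0)\sim P_2$, the waiting times form a stationary sequence of positive random variables. Their sum is infinite by the Poincaré recurrence theorem. The same conclusion holds under $P_1$, because $P_1$ and $P_2$ are equivalent on $\{r>0\}$ and points with $r=0$ never move.

Let $\mu_t^j$ be the law of $X(t)$ restricted to paths with at most $j$ events in $[0,t]$, and put $\mu_t^{-1}=0$. Conditioning on the last event gives
$$
\mu_t^j(dx)=e^{-tr(x)}P_1(dx)+\int_0^te^{-(t-s)r(x)}\{(r\mu_s^{j-1})\Psi^d\}(dx)\,ds .
$$
If $\mu_s^{j-1}\le P_1$ for all $s$, then $(r\mu_s^{j-1})\Psi^d\le P_2=rP_1$, and so $\mu_t^j\le P_1$. Letting $j\to\infty$ shows that the law of $X(t)$ is at most $P_1$, and hence equals $P_1$.

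(ii) Paths with $j\ge1$ events at times $t_1<\cdots<t_j$ and successive states $y_0,\ldots,y_j$ have measure
$$
P_2(dy_0)\prod_{i=1}^j\Psi(y_{i-1},dy_i)\prod_{i=1}^{j-1}r(y_i)\,\exp\Big\{-\int_0^tr(X(s))\,ds\Big\}\,dt_1\cdots dt_j ,
$$
which is invariant under reversal. Paths without events are constant. ∎

Let $Q_t$ be the transition semigroup of $X$. It preserves $E_1$ and contracts each $L^p(P_1)$. It is strongly continuous on $L^2(P_1)$, because $|Q_t\varphi-\varphi|\le2\|\varphi\|_\infty(1-e^{-tr})$ for bounded $\varphi$.

For a square-integrable function $\zeta$ of $(y_0,\ldots,y_\ell)$, put $\hat\zeta(y)=E(\zeta\mid y_0=y)$. By the compensation formula for jump processes,
$$
M_\zeta(t)=\sum_{\text{events in }[0,t]}\zeta-\int_0^t(r\hat\zeta)(X(s))\,ds
$$
is a martingale with predictable variation $\int_0^t(r\widehat{\zeta^2})(X(s))\,ds$. Under stationarity, $EM_\zeta(t)^2=tE\zeta^2$.

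### A.2 Moment bounds

In Sections A.2 and A.3, write $n=n_1$ and
$$
K^2=k^2\epsilon=k+n\theta^2,\qquad c=6/E_1\{\min(r,1)\}\ge6 .
$$
Constants $C$ may depend on $r$, on $a$ and on the constant in Definition 1. They do not depend on $n$, $k$, $g$, $\zeta$ or $\varphi$.

Given a regular $S_1$, run independent copies $X_1,\ldots,X_n$ of the process from $x_1,\ldots,x_n$. Bold letters denote sums over these copies. Let $\mathbf N(t)$ count all events up to time $t$, and let $T$ be the time of the $k$th event. The next event always belongs to copy $i$ with probability proportional to $r(X_i)$. The sequence of events therefore realizes the algorithm, and
$$
\bar g=\mathbf A(T)/k\qquad\text{on }\{T<\infty\}.
$$

By Definition 1(a), every nonnegative functional $\Phi$ of a path and its events satisfies
$$
E\sum_i\Phi(X_i)\le Cn\,E\Phi(X), \tag{9}
$$
where $X$ is stationary. Define
$$
\Sigma_s(\varphi)=\sum_i\{\varphi(X_i(s))-E_1\varphi\},\qquad \mathbf I_\varphi(t)=\int_0^t\Sigma_s(\varphi)\,ds .
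$$
Split $\Sigma_s(\varphi)$ into $\sum_i\{\varphi(X_i(s))-Q_s\varphi(x_i)\}$ and $\sum_i\{Q_s\varphi(x_i)-E_1\varphi\}$. The terms of the first sum are independent and centered given $S_1$, and Definition 1 applies to the second. Together with (9), this gives, uniformly in $s$,
$$
E|\Sigma_s(\varphi)|\le CnE_1|\varphi|,\qquad E\Sigma_s(\varphi)^2\le CnE_1\varphi^2,\qquad E\Sigma_s(\varphi)^4\le Cn^2\|\varphi\|_\infty^4. \tag{10}
$$

For an interval $U\subset[0,c\theta]$ of length $t$, let $\operatorname{osc}_U$ denote the supremum of absolute increments over $U$. Doob's inequality with (9), and Minkowski's inequality with (10), give
$$
E\operatorname{osc}_U(\mathbf M_\zeta)^2\le Cnt\,E\zeta^2,\qquad E\operatorname{osc}_U(\mathbf I_\varphi)^2\le Cnt^2E_1\varphi^2. \tag{11}
$$
The Burkholder–Rosenthal inequality states that $E\sup M^4\le C\{E\langle M\rangle^2+E\sup_s|M(s)-M(s-)|^4\}$ for a square-integrable martingale starting at zero (Lenglart et al. 1980). If $\zeta$ vanishes whenever $r(y_0)>b$, then $\langle\mathbf M_\zeta\rangle(c\theta)\le bck\|\zeta\|_\infty^2$. For such $\zeta$, and for bounded $\varphi$, we obtain
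$$
E\operatorname{osc}_U(\mathbf M_\zeta)^4\le C(1+b^2)\|\zeta\|_\infty^4k^2,\qquad E\operatorname{osc}_U(\mathbf I_\varphi)^4\le C\|\varphi\|_\infty^4n^2\theta^4. \tag{12}
$$

**Lemma 2.** *Assume (C1) or (C2), and let $\mathbf A^*=\sup_{t\le c\theta}|\mathbf A(t)|$.*

*(i) $E(\mathbf A^*)^2=O(K^2)$. Uniformly in $0<\delta<1$, $E\operatorname{osc}_U(\mathbf A)^2=O(\delta K^2)$ for $U=[(1-\delta)\theta,(1+\delta)\theta]$.*

*(ii) For any sequence of measurable sets $B$ with $P(B)\to0$, $E\{(\mathbf A^*)^21_B\}=o(K^2)$.*

*Proof.* Since $E_1(rh)=0$, we have $\mathbf A=\mathbf M_\xi+\mathbf I_{rh}$. Under (C1), part (i) follows from (11).

Under (C2), write $\mathbf I_{rh}=\mathbf I_{rf}+\mathbf I_{rD\eta}$. Let $\tilde{\mathbf M}_\eta$ be constructed like $\mathbf M_\eta$ from the paths reversed on $[0,c\theta]$. By Lemma 1(ii), the two have the same law. Reversal changes the sign of $\eta$ at each event. Hence, whenever $s<t$ are not event times,
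$$
-2\{\mathbf I_{rD\eta}(t)-\mathbf I_{rD\eta}(s)\}=\{\mathbf M_\eta(t)-\mathbf M_\eta(s)\}+\{\tilde{\mathbf M}_\eta(c\theta-s)-\tilde{\mathbf M}_\eta(c\theta-t)\}.
$$
The left side is continuous in $s$ and $t$. So $\operatorname{osc}_U(\mathbf A)$ is bounded by a sum of four oscillations to which (11) applies, and (i) follows.

For (ii), split each martingale integrand $\zeta\in\{\xi,\eta\}$ into $\zeta1\{|\zeta|\le b,\ r(y_0)\le b\}$ and a remainder. Similarly, truncate $rh$ under (C1), or $rf$ under (C2), at level $b$. By (11) and (12), $\mathbf A^*/K\le Z_b+Z_b'$, where $\sup_{n,k}EZ_b^4<\infty$ and $\sup_{n,k}E(Z_b')^2\to0$ as $b\to\infty$. Apply the Cauchy–Schwarz inequality to $E(Z_b^21_B)$, and then let $b\to\infty$. ∎

**Lemma 3.** *If $S_1$ is regular and $n,k\to\infty$, then $T/\theta\to1$ in probability and $P(T>c\theta)=O(\epsilon^2)$.*

*Proof.* We have $\mathbf N(t)-nt=\mathbf M_1(t)+\mathbf I_r(t)$, where $\mathbf M_1$ corresponds to $\zeta\equiv1$. For $t\le2\theta$ and $b>0$, truncating $r$ at $b$ and using (10) and (11) gives
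$$
\frac1kE|\mathbf N(t)-nt|\le C\{k^{-1/2}+bn^{-1/2}+E_1(r-b)_+\}.
$$
Thus $\mathbf N\{(1\pm\delta)\theta\}/k\to1\pm\delta$ in probability for each $0<\delta<1$, which proves the first claim.

Let $\Lambda(t)=\sum_i\int_0^tr(X_i(s))\,ds$ be the compensator of $\mathbf N$. Then $\Lambda(c\theta)\ge6k+\mathbf I_{\min(r,1)}(c\theta)$, so (12) gives $P\{\Lambda(c\theta)<3k\}\le C/n^2$. The process $\exp\{-\mathbf N+(1-e^{-1})\Lambda\}$ is a nonnegative local martingale starting at 1. By Markov's inequality,
$$
P\{\mathbf N(c\theta)<k,\ \Lambda(c\theta)\ge3k\}\le\exp\{k-3(1-e^{-1})k\}\le e^{-k/2}.
$$
Adding the two bounds proves the second claim. ∎

### A.3 Proof of Theorem 1

*Removing the random time.* Fix $0<\delta<1$, take $U$ as in Lemma 2, and let $B=\{T\notin U\}$. Since $\bar g$ is bounded,
$$
|k\bar g-\mathbf A(\theta)|\le\operatorname{osc}_U(\mathbf A)+2\mathbf A^*1_B+Ck\|g\|_\infty1\{T>c\theta\}.
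$$
By Lemmas 2 and 3, the right side has second moment $O(\delta K^2)+o(K^2)$. As $\delta$ is arbitrary,
$$
E\{\bar g-\mathbf A(\theta)/k\}^2=o(\epsilon).
$$
Also $E\{\mathbf A(\theta)/k\}^2=O(\epsilon)$. It therefore suffices to prove the first two assertions for $\mathbf A(\theta)/k=n^{-1}\sum_iA_i(\theta)/\theta$. For an independent sample, this variable has mean zero and variance exactly $W$, which settles case (C2).

*Dependent samples.* Assume (C1), and put $G_\theta(x)=\operatorname{var}\{A(\theta)/\theta\mid X(0)=x\}$. Conditioning on $S_1$ gives
$$
E\{\mathbf A(\theta)/k\}=E(\bar H_\theta),\qquad \operatorname{var}\{\mathbf A(\theta)/k\}=\operatorname{var}(\bar H_\theta)+n^{-1}E(\bar G_\theta).
$$
Let $R_\theta=\theta^{-1}\int_0^\theta Q_s\,ds$, so that $H_\theta=R_\theta(rh)$. The map $\theta\mapsto H_\theta$ is continuous into $L^2(P_1)$. It has a limit at zero by strong continuity, and a limit at infinity by the mean ergodic theorem. Its range is therefore relatively compact.

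By Definition 1(b), the seminorms $\{n\operatorname{var}(\bar\varphi)\}^{1/2}$ and $n^{1/2}|E(\bar\varphi)-E_1\varphi|$ are equicontinuous on $L^2(P_1)$. The first converges pointwise to $v_1^{1/2}$. The second converges to zero for bounded $\varphi$, and hence for all $\varphi\in L^2(P_1)$. Both limits are then uniform on compact sets. Thus, uniformly in $\theta$,
$$
\operatorname{var}(\bar H_\theta)=n^{-1}v_1(H_\theta)+o(n^{-1}),\qquad E(\bar H_\theta)=o(n^{-1/2}).
$$

Next, writing $A$ as a martingale plus an integral gives
$$
G_\theta\le2\theta^{-1}\|\xi\|_\infty^2R_\theta r+2R_\theta(r^2h^2).
$$
Since $R_\theta$ is a Markov operator preserving $P_1$, the family $\{G_\theta/(1+\theta^{-1})\}$ is uniformly integrable under $P_1$. Truncation and Definition 1(a) yield $E(\bar G_\theta)-E_1G_\theta=o(1+\theta^{-1})$, uniformly in $\theta$. Finally, $(1+\theta^{-1})/n=\epsilon$ and $nW=V_1(H_\theta)+E_1G_\theta$. This proves (3) and the first bias bound.

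*Bounded weights.* Let $r$ be bounded and put $T'=\min(T,c\theta)$. Since $|\mathbf A(T')|\le k\|\xi\|_\infty$, Lemma 3 gives
$$
|E(\bar g)-E\mathbf A(T')/k|\le C\|g\|_\infty\epsilon^2.
$$
By optional stopping, $E\mathbf A(T')=E\mathbf I_{rh}(T')$. By Definition 1(a), $|E\mathbf I_{rh}(\theta)|/k=|E\bar H_\theta|\le C\|g\|_\infty/n$.

If $s$ lies strictly between $\theta$ and $T'$, then $|\mathbf N(s)-ns|\ge n|s-\theta|$. By (12), this has probability at most $CK^4/(n|s-\theta|)^4$. The Cauchy–Schwarz inequality and (10) now give
$$
E|\mathbf I_{rh}(T')-\mathbf I_{rh}(\theta)|\le C\|g\|_\infty n^{1/2}\int_{-\infty}^\infty\min\Big(1,\frac{K^2}{n^2t^2}\Big)dt\le C\|g\|_\infty Kn^{-1/2}.
$$
Since $Kn^{-1/2}/k=(\epsilon/n)^{1/2}\le\epsilon$, we conclude that
$$
|E(\bar g)|\le C\|g\|_\infty\epsilon. \tag{13}
$$
This completes the proof. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *Consider in-place resample-move with reversible $\Psi$. If $rh\in L^2(P_1)$, then (6) holds. For any decomposition $(f,\eta)$ of $h$,*
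$$
W\le\frac{E\xi^2}{n_2}+\alpha\frac{V_1(rf)}{n_1}+\beta\frac{E\eta^2}{n_2} \tag{14}
$$
*holds both for $(\alpha,\beta)=(\kappa,\kappa)$ and for $(\alpha,\beta)=(2,1)$.*

*Proof.* Norms and inner products in this proof are those of $L^2(P_1)$. By Lemma 1, $Q_t=e^{-tL}$ with $L$ nonnegative and self-adjoint. Since $\xi$ is symmetric in $(y_0,y_1)$, reversal on $[0,s]$ leaves $M_\xi(s)$ unchanged. For $F\in L^2(P_1)$ and $s\le\theta$, it follows that
$$
E\{M_\xi(\theta)F(X(s))\}=E\{M_\xi(s)F(X(s))\}=E\{M_\xi(s)F(X(0))\}=0 .
$$
By the spectral theorem,
$$
E\Big\{M_\xi(\theta)+\int_0^\theta F(X(s))\,ds\Big\}^2=\theta E\xi^2+\theta^2\langle F,\phi(\theta L)F\rangle. \tag{15}
$$
Taking $F=rh$ proves (6).

For both pairs $(\alpha,\beta)$, we have $\phi(z)\le\{1/\alpha+z/(2\beta)\}^{-1}$. For the first pair this is the definition of $\kappa$, and for the second it is equivalent to $(1+z)e^{-z}\le1$.

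Put $\eta_b=\eta\,1\{r(y_0)\le b,\ r(y_1)\le b\}$ and $F=rf+rD\eta_b$, which belongs to $L^2(P_1)$. Let $u=\{I/\alpha+\theta L/(2\beta)\}^{-1}F$. Then
$$
\langle F,\phi(\theta L)F\rangle\le q,\qquad\text{where }\ q=\langle u,F\rangle=\frac{\|u\|^2}\alpha+\frac{\theta\langle u,Lu\rangle}{2\beta}.
$$
We have $2\langle u,Lu\rangle=\lim_{t\to0}t^{-1}E\{u(X(t))-u(X(0))\}^2$. Paths with exactly one event in $[0,t]$ have endpoint measure
$$
P_2(dy_0)\Psi(y_0,dy_1)\int_0^te^{-sr(y_0)-(t-s)r(y_1)}ds .
$$
Keeping only these paths and applying Fatou's lemma gives $E\{u(y_0)-u(y_1)\}^2\le2\langle u,Lu\rangle$.

The truncation makes $u(y_0)\eta_b$ integrable. By reversibility and antisymmetry,
$$
\begin{aligned}
q&=\langle u,rf\rangle+\tfrac12E[\{u(y_0)-u(y_1)\}\eta_b]\\
&\le\|u\|\,\|rf\|+\{\langle u,Lu\rangle E\eta^2/2\}^{1/2}\\
&\le q^{1/2}\{\alpha\|rf\|^2+\beta E\eta^2/\theta\}^{1/2}.
\end{aligned}
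$$
Since $E_2f=E_2h-E\eta=0$, we have $\|rf\|^2=V_1(rf)$. Hence $q\le\alpha V_1(rf)+\beta E\eta^2/\theta$.

As $b\to\infty$, $F\to rh$ in $L^1(P_1)$, so the random variable squared in (15) converges to $A(\theta)$ in probability. Fatou's lemma and division by $n_1\theta^2$ give (14). ∎

*Parts (i) and (ii).* Suppose that
$$
g=f+w-\Psi w,\qquad w\in L^2(P_2),\qquad E_1(r^2f^2)<\infty. \tag{16}
$$
Put $w'=w-g/2$ and $\eta=w'(y_0)-w'(y_1)$. Then $f+D\eta=(g+\Psi g)/2=h$. So (C2) holds, and Theorem 1 gives (4). Moreover,
$$
\xi-\eta=f(y_0)+\{w(y_1)-\Psi w(y_0)\}.
$$
The two terms on the right are orthogonal. So are $\xi$ and $\eta$, since one is symmetric and the other antisymmetric. Therefore,
$$
E\xi^2+E\eta^2=E_2f^2+\Delta(w). \tag{17}
$$
Taking $f=0$ and $(\alpha,\beta)=(2,1)$ in (14) proves (ii).

For (i), take any $(\ell,a)$ with $\mathcal V(\ell,a)<\infty$. Define $w_i=\sum_{j=i}^\ell a_j\Psi^{j-i}g$ and $w_{\ell+1}=0$. Then $w_0=h_a$ and $w_i=a_ig+\Psi w_{i+1}$. Summing this recursion over $i=0,\ldots,\ell$ shows that (16) holds with $f=h_a$ and $w=\sum_{i=1}^\ell w_i$. The same recursion gives
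$$
\xi_a=h_a(y_0)+\sum_{i=1}^\ell\{w_i(y_i)-\Psi w_i(y_{i-1})\},
$$
a sum of orthogonal terms. Because $\Delta$ is a nonnegative quadratic form,
$$
\ell\operatorname{var}(\xi_a)=\ell E_2h_a^2+\ell\sum_{i=1}^\ell\Delta(w_i)\ge E_2h_a^2+\Delta(w).
$$
Combining this with (17) and (14), and using $\kappa\ge1$, we obtain
$$
W\le\kappa\Big\{\frac{V_1(rh_a)}{n_1}+\frac{E_2h_a^2+\Delta(w)}{n_2}\Big\}\le\kappa\,\mathcal V(\ell,a).
$$
This proves (i). Part (iii) is proved in Section 3.2. ∎

*The value of $\kappa$.* Let $\psi(z)=(1+z/2)\phi(z)$. Differentiation gives
$$
e^z\psi'(z)=\frac{(4-z)e^z-(z^2+3z+4)}{z^3}=\frac16-\sum_{j\ge5}\frac{(j-4)z^{j-3}}{j!}.
$$
The right side is strictly decreasing, and it changes sign at a point $z_*\in(2.65,2.70)$. Substituting $e^{-z_*}=(4-z_*)/(z_*^2+3z_*+4)$ into $\psi$ gives
$$
\kappa=1+\frac{z_*}{z_*^2+3z_*+4}\in(1.139,\,1.14).
$$

### A.5 Proof of Theorem 3

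Norms in this proof are those of $L^2(P_2)$. Let $\chi=\min\{1,1/(\theta r)\}$ and $f=\chi\,\Pi h/\Pi\chi$. Then $\Pi f=\Pi h$. Since $\theta r\chi^2\le\chi$, $\chi^2\le\chi$ and $\Pi\chi\ge\omega$,
$$
\theta V_1(rf)=\theta E_2(rf^2)\le\|\Pi h\|^2/\omega,\qquad \|f-\Pi f\|^2\le(\omega^{-1}-1)\|\Pi h\|^2 .
$$
By the triangle and Cauchy–Schwarz inequalities,
$$
\|h-f\|\le\|h-\Pi h\|+(\omega^{-1}-1)^{1/2}\|\Pi h\|\le\omega^{-1/2}\|h\|.
$$

Write $\nabla u=u(y_0)-u(y_1)$. Since $\Pi(h-f)=0$, condition (7) gives
$$
|2E_2\{u(h-f)\}|\le(2/\gamma)^{1/2}\|h-f\|\,\{E(\nabla u)^2\}^{1/2}.
$$
Apply the Riesz representation theorem in the closure of $\{\nabla u:u\in L^2(P_2)\}$. It yields an antisymmetric $\eta$ with $E\eta^2\le2\|h-f\|^2/\gamma$ such that
$$
2E_2\{u(h-f)\}=E(\eta\nabla u)=2E_2(uD\eta)\qquad\text{for all }u\in L^2(P_2).
$$
Thus $(f,\eta)$ is a decomposition of $h$.

The construction for $\theta=1$ verifies (C2), so (4) holds. For arbitrary $\theta$, apply (14) with $(\alpha,\beta)=(2,1)$. Since $\|h\|^2\le E\xi^2\le V_2(g)$,
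$$
n_2W\le V_2(g)\Big(1+\frac2\omega+\frac2{\gamma\omega}\Big)\le\frac{5V_2(g)}{\gamma\omega}.
$$
This completes the proof. ∎

### A.6 Proof of Theorem 4

Realize each step in continuous time as in Section A.2, with its own constant $c$. For the analysis only, replace $S_j$ by $2n$ fresh independent draws from $P_j$ whenever $T>c\theta$ at step $j$. We show by induction that every modified sample is regular. By Lemma 3, the modified and actual algorithms then agree with probability $1-O(n^{-2})$. The mean and variance of $\bar g$ therefore change by only $O(n^{-2})$.

Suppose that $S_{j-1}$ is regular. Let $\bar\varphi$ be an average over $S_{j-1}$, and let $\tilde\varphi$ be the corresponding average over the reservoir drawn from it. Given $S_{j-1}$, the reservoir is an independent sample from its empirical distribution. Hence
$$
E\tilde\varphi=E\bar\varphi,\qquad \operatorname{var}(\tilde\varphi)=\operatorname{var}(\bar\varphi)+\frac1{n_0}E\big(\overline{\varphi^2}-\bar\varphi^2\big),\qquad E(\tilde\varphi-\bar\varphi)^4\le\frac{C\|\varphi\|_\infty^4}{n_0^2}.
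$$
By Definition 1 and truncation, $E(\overline{\varphi^2}-\bar\varphi^2)$ is at most $CV_{j-1}(\varphi)$ and converges to $V_{j-1}(\varphi)$. So the reservoir is regular. For bounded $\varphi$ with $E_j\varphi=0$, Theorem 1 now gives
$$
\operatorname{var}(\text{average of }\varphi\text{ over }S_j)=W_j(\varphi)+\operatorname{var}(\text{average of }H_j\varphi\text{ over }S_{j-1})+o(1/n). \tag{18}
$$

We next check that the modified $S_j$ is regular. When the replacement is made, the required bounds follow from independence. Otherwise, all events used occur by time $c\theta$.

- The first bound in Definition 1(a) follows from (9), applied to the sum of $|\varphi(y_0)|+|\varphi(y_1)|$ over events in $[0,c\theta]$. The second follows from (13) and Lemma 3.
- For centered $\varphi\in L^2(P_j)$, take $\xi=\{\varphi(y_0)+\varphi(y_1)\}/2$. The absolute value of the average is at most $\mathbf A^*/n$. Also $E\xi^2\le V_j(\varphi)$ and $E_{j-1}(r_j^2h^2)\le\|r_j\|_\infty V_j(\varphi)$. Since $\theta$ is fixed, (11) and (12) give Definition 1(b).
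- Definition 1(c) holds for bounded functions by (18), and extends to $L^2(P_j)$ by (b).

This completes the induction. The bias bound is Definition 1(a) for $S_m$. Each $g_j$ is bounded and has mean zero under $P_j$, so iterating (18) gives (8).

Under the additional assumptions, for $2\le j<m$ we can solve $g_j=w-\Psi_jw$ in $L^2(P_j)$. The spectral theorem gives $\Delta(w)\le\tau V_j(g_j)$, because $(1+\lambda)/(1-\lambda)\le\tau$ on the spectrum. By Theorem 2(ii) and (2),
$$
W_j(g_j)\le\frac\tau nV_j(g_j)\le\frac\tau\theta W_{j+1}(g_{j+1}).
$$
In the same way, $v_1(g_1)/n\le(\tau/\theta)W_2(g_2)$. Summing the geometric series proves the last assertion. ∎
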